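# Universal Minimax Estimation for Personalized Federated Learning: One Algorithm for Every Anonymous Heterogeneity Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax theory for personalized federated learning has proceeded one heterogeneity assumption at a time, with a separate algorithm for each. We show that one algorithm suffices. Call an assumption *anonymous* if it is preserved when the clients are relabeled and when their optimal models are moved closer together. For regular parametric models with any number of clients $m$ and any dimension $d$, we determine the minimax average excess risk under every anonymous assumption, up to a constant factor. The rate is the sum of a semidefinite program and an entropy, both explicit in the pairwise distances between the optimal models. A single estimator, which is told nothing about the heterogeneity, attains all of these rates at once, with no logarithmic loss and no additive term. When a client proximity graph is known and $d\ge\log m$, the semidefinite program alone is the minimax rate. Finally, FedAvg run within the best possible clusters loses a factor of order exactly $\log(e+\min\{m,d/\log m\})$ in the worst case. The results are statistical: the universal estimator is not computationally efficient.

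**Keywords:** Federated Learning, Personalization, Data Heterogeneity, Minimax Rates, Adaptive Estimation, Spectral Sparsification

## 1 Introduction

Suppose that each of $m$ clients holds $n$ samples from its own distribution and wants the model $w_i^\star\in\mathbb R^d$ that minimizes its own population loss. Write $N=mn$. The clients may fit one common model, as in FedAvg (McMahan et al., 2017), or train separately, or do something in between. The best choice depends on the geometry of the points $w_1^\star,\dots,w_m^\star$.

Chen, Zheng, Long and Su (2023) settled the case in which these points lie within distance $R$ of their centroid. With the dimension suppressed, the minimax rate is $1/N+\min\{R^2,1/n\}$, and either FedAvg or local training attains it. They also showed that this conclusion breaks down when the clients form clusters. They asked for the minimax rates under general client proximity graphs, and for algorithms that need no prior knowledge of the heterogeneity.

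Together, the two questions suggest a stronger one. *Can one algorithm be minimax optimal for all patterns of proximity at once?* There is reason for doubt. A proximity pattern is described by about $m^2/2$ numbers, while the target risk can be as small as $d/N$. Any generic cost of learning the pattern would destroy optimality.

Some restriction is needed, because an assumption that names the similar clients contains information that may be impossible to learn. We prove that for assumptions that bound distances from above, this is the only obstacle.

### 1.1 Main Contributions

We attach to each configuration $W=(w_1,\dots,w_m)$ a *sharing complexity* $\Phi(W)$ and a *matching complexity* $\Psi(W)$. In this summary, distances are measured in units of $n^{-1/2}$ and regularity constants are suppressed.

1. Under every anonymous assumption $\Theta$, the minimax average excess risk is of order
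$$\frac1N\,\sup_{W\in\Theta}\{\Phi(W)+\Psi(W)\}.$$
One algorithm attains this rate for all $\Theta$ simultaneously (Theorem 9).

2. For every known proximity graph and $d\ge\log m$, the minimax rate is $\Phi/N$. In every dimension, hiding the identities of the clients adds a term of order $\sup\Psi/N$, which is at most of order $(d\wedge\log m)/n$ (Corollary 10).

3. The natural extension of the alternative between FedAvg and local training is to run FedAvg within clusters. Its worst-case loss, with the partition chosen by an oracle, is a factor of order exactly $\log(e+m\wedge\frac d{\log m})$ (Theorem 12).

4. Two geometric facts drive the proofs. First, a near-optimal way of sharing data can always be described in $O(\Psi)$ bits. Second, every configuration can be contracted, inside $\mathbb R^d$, to one whose random relabeling causes error of order $\Psi$.

### 1.2 Related Work

For the model of Chen et al. (2023), Yu et al. (2025) proved that a suitably tuned FedProx is minimax optimal. Duan and Wang (2023) adapt to an unknown radius and to outlying tasks, up to logarithmic factors, within a prescribed type of structure. Ghosh et al. (2020) study clustered clients.

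Even, Massoulié and Scaman (2022) allow arbitrary known bounds on pairwise discrepancies. They show that averaging over a neighborhood is optimal for a single client. Blanchard, Fermanian and Marienwald (2024) learn the neighborhoods in mean estimation and approach an oracle risk as the effective dimension grows. Laplacian methods for a known graph are analyzed by Kirichenko and van Zanten (2017) and Wang et al. (2018), among others. Here the graph is arbitrary and may be unknown, and the bounds match at finite $m$ and $d$.

For a single known star-shaped constraint, Prasadan and Neykov (2024) characterize the Gaussian minimax rate implicitly through local entropy. Their estimator depends on the constraint. Competing with an oracle that knows the parameter up to relabeling is a theme of compound decision theory (Jiang and Zhang, 2009; Saha and Guntuboyina, 2020) and of Orlitsky and Suresh (2015). Those results bound an additive regret against a stronger oracle than ours. A rate that splits into an estimation term and a labeling term is familiar from graphon estimation (Gao, Lu and Zhou, 2015). We know of no earlier estimator that is rate optimal over all anonymous classes.

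Several tools are borrowed:

- Proposition 3 is a standard complexity-penalization argument (Barron and Cover, 1991; Birgé and Massart, 2001; Zhang, 2006).
- The program $\Phi$ is a capped form of maximum variance unfolding, whose duality with Laplacian reweighting is due to Sun et al. (2006).
- We use the sparsification theorem of Batson, Spielman and Srivastava (2012) and the permanent inequality of Carlen, Lieb and Loss (2006). Sadhanala, Wang and Tibshirani (2016) used sparsifiers to speed up smoothing on a known graph. We use them to count unknown graphs.
- Our contraction glues random Fourier features (Rahimi and Recht, 2007) across scales, in the spirit of Krauthgamer et al. (2005).
- The greedy partitions follow Mettu and Plaxton (2003), and the random walk in Appendix D is in the spirit of Arora, Barak and Steurer (2015).

### 1.3 Paper Organization

Section 2 defines the model and the two complexities. Section 3 states the results and outlines the arguments, and Section 4 lists what remains open. The appendices contain the full proofs.

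## 2 Problem Setup

*Notation.* Throughout, $m\ge2$ and logarithms are natural. A configuration is a matrix $W\in\mathbb R^{m\times d}$ with rows $w_i$. We write $\|\cdot\|$ for the Euclidean and Frobenius norms. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants unless stated otherwise. We set $s\log(em/s)=0$ at $s=0$. The Laplacian of weights $c_{ij}\ge0$ is the symmetric matrix $A$ with $x^\top Ax=\sum_{i<j}c_{ij}(x_i-x_j)^2$.

*Evaluation Metric.* The parameter space $\mathcal W\subseteq\mathbb R^d$ is closed and convex, with Euclidean projection $\mathcal P$. The clients' datasets are independent, and client $i$ has $n$ i.i.d. samples from $\mathcal D_i$. Its population loss is $F_i(w)=\mathbb E_{Z\sim\mathcal D_i}\ell(w,Z)$ and its empirical loss is $L_i(w)$. The average excess risk of an output $\widehat W$ is
$$\mathrm{AER}=\frac1m\sum_{i}\{F_i(\widehat w_i)-F_i(w_i^\star)\}.$$

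*Regularity Conditions.*

**Assumption A.** For all $i$ and all $w\in\mathcal W$,
$$\tfrac\mu2\|w-w_i^\star\|^2\le F_i(w)-F_i(w_i^\star)\le\tfrac\beta2\|w-w_i^\star\|^2 .$$
In addition, one of the following holds for each client, with $Z\sim\mathcal D_i$.

(a) $L_i$ is almost surely $\mu$-strongly convex, and $\mathbb E e^{\langle u,\nabla\ell(w_i^\star,Z)\rangle}\le e^{\nu^2\|u\|^2/2}$ for all $u$.

(b) For each $w\in\mathcal W$, the variable $\ell(w,Z)-\ell(w_i^\star,Z)$, once centered, is sub-Gaussian with variance proxy $\nu^2\|w-w_i^\star\|^2$.

Part (a) is the setting of Chen et al. (2023), with sub-Gaussian gradients in place of bounded variance. Part (b) requires no convexity and allows $n<d$. We put
$$\kappa=\frac\beta\mu,\qquad \tau=\frac{\nu}{\mu\sqrt n},\qquad \varepsilon=\frac{\nu^2}{\mu N}=\frac{\mu\tau^2}{m}.$$
Thus $\tau$ is the unit of length and $\varepsilon$ is the unit of risk. Algorithms may use $\mu$ and $\nu$.

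*Heterogeneity Conditions.*

**Definition 1 (Heterogeneity classes).** A configuration $V$ is a *contraction* of $W$ if $\|v_i-v_j\|\le\|w_i-w_j\|$ for all $i,j$. A *heterogeneity class* is a nonempty set $\Theta\subseteq\mathbb R^{m\times d}$ that contains all contractions of its members. It is *anonymous* if it is also closed under permutations of the rows.

A proximity graph is a symmetric array of lengths $\rho_{ij}\in[0,\infty]$, where $\infty$ marks a missing edge. It defines the class
$$\Theta(\rho)=\{W:\|w_i-w_j\|\le\rho_{ij}\text{ for all }i\neq j\}.$$
The union of all relabelings of $\Theta(\rho)$ is anonymous. So are the classes defined by bounds on the variance, the diameter, the $k$-means cost or the length of a minimum spanning tree, with or without outliers. Unions and intersections of anonymous classes are again anonymous.

**Definition 2 (Sharing and matching complexities).** For a proximity graph $\rho$, let
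$$\Phi(\rho)=\max\big\{\operatorname{tr}Q:\ 0\preceq Q\preceq dI_m,\quad Q_{ii}+Q_{jj}-2Q_{ij}\le\rho_{ij}^2\ \text{ for all }i\ne j\big\}.$$
For a configuration $W$, take $\rho_{ij}=\|w_i-w_j\|$ and set $\Phi(W)=\Phi(\rho)$. Define also
$$h_i(W)=-\log\Big(\frac1m\sum_{j=1}^m e^{-\rho_{ij}^2}\Big),\qquad
\Psi(W)=\min_{O\subseteq[m]}\Big\{|O|\Big(d+\log\frac{em}{|O|}\Big)+\sum_{i\notin O}h_i(W)\Big\}.$$
Finally, let $\Gamma=\Phi+\Psi$.

The quantity $\Phi$ is an effective number of parameters, and $d\le\Phi\le md$. The number $h_i$ measures the information needed to find a client similar to client $i$. The clients in $O$ give up this search and train alone. Taking $O=\emptyset$ or $O=[m]$ gives $\Psi\le m\min\{\log m,d+1\}$. Both complexities are invariant under relabeling, and neither increases under contraction.

## 3 Main Results

### 3.1 Analysis of a Universal Algorithm

#### 3.1.1 Warm Up: Sharing through a Subspace

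FedAvg forces every column of $W$ to be a constant vector. More generally, we may force the columns to lie in a subspace $U\subseteq\mathbb R^m$. Such matrices form a space of dimension $d\dim U$. Fix an orthonormal basis of this space, and let $\mathcal N(U)$ be $\tau$ times its integer span.

Given a finite list of subspaces $U_\omega$ with code lengths $\Delta_\omega\ge0$, solve
$$\min_{\omega}\ \min_{V\in\mathcal N(U_\omega)}\ \frac1{2\mu\tau^2}\sum_i\Big\{L_i(\mathcal Pv_i)+\frac\mu4\|v_i-\mathcal Pv_i\|^2\Big\}+3d\dim U_\omega+\Delta_\omega \tag{1}$$
and output $\widehat w_i=\mathcal P\widehat v_i$. Let $P_\omega$ be the orthogonal projection onto $U_\omega$.

**Proposition 3 (Oracle inequality).** Let Assumption A hold and suppose $\sum_\omega e^{-\Delta_\omega}\le4$. Then (1) almost surely has a minimizer, and
$$\mathbb E[\mathrm{AER}]\lesssim\kappa^2\varepsilon\,\min_\omega\Big\{\frac{\|W^\star-P_\omega W^\star\|^2}{\tau^2}+d\dim U_\omega+\Delta_\omega+1\Big\}.$$

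*Proof.* See Appendix C.1. ∎

**Theorem 4 (Performance with a known graph).** Let Assumption A hold. For every $\rho$ there is a subspace $U$ such that (1), run with $U$ alone, satisfies $\mathbb E[\mathrm{AER}]\lesssim\kappa^2\varepsilon\,\Phi(\rho/\tau)$ whenever $W^\star\in\Theta(\rho)$.

*Proof.* Write $\Phi=\Phi(\rho/\tau)$. Duality (Lemma 13) gives a Laplacian $A$ with at most $4\Phi/d$ eigenvalues below $1/2$, such that $\operatorname{tr}(W^\top AW)\le2\tau^2\Phi$ on $\Theta(\rho)$. Let $U$ be the span of the corresponding eigenvectors. The squared approximation error is then at most $4\tau^2\Phi$. Apply Proposition 3 with $\Delta=0$. ∎

#### 3.1.2 Sharing Patterns

When the graph is unknown, we need a short list of subspaces that serves every configuration.

**Definition 5 (Sharing patterns).** A sharing pattern $\omega$ consists of:

- a set $O\subseteq[m]$, of size $s$;
- a partition $\mathcal C$ of $[m]\setminus O$ into $K$ cells, of sizes $m_1,\dots,m_K$;
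- if $K\ge1$, a graph on the cells with at most $4(K-1)$ edges, whose weights are multiples of $1/(6m)$ in $(0,9m]$.

Let $A_\omega$ be the Laplacian of the graph and $M=\operatorname{diag}(m_1,\dots,m_K)$. Let $E_\omega\subseteq\mathbb R^K$ be the span of the solutions of $A_\omega x=\lambda Mx$ with $\lambda<1/6$. The subspace $U_\omega$ consists of the vectors that are arbitrary on $O$ and equal to $x_c$ on each cell $c$, for some $x\in E_\omega$. The code length is
$$\Delta_\omega=2s\log\frac{em}s+43\operatorname{ent}(\mathcal C),\qquad \operatorname{ent}(\mathcal C)=\sum_c m_c\log\frac m{m_c}.$$

We write $\mathcal A_{\rm uni}$ for (1) run over all sharing patterns. The pattern with $O=\emptyset$ and one cell corresponds to FedAvg, and the pattern with $O=[m]$ to local training. Patterns without edges correspond to clustered FedAvg.

**Lemma 6 (Compression).** We have $\sum_\omega e^{-\Delta_\omega}\le4$. Moreover, every configuration $W$ has a sharing pattern with
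$$\|W-P_\omega W\|^2+d\dim U_\omega+\Delta_\omega\lesssim\Gamma(W).$$

*Proof.* We quantize the clients with distortion and entropy $O(\Psi)$. We then transfer the dual Laplacian of $\Phi(W)$ to the cells by a Schur complement, and sparsify it. The sparse graph costs $O((K-1)\log m)$ bits, and $(K-1)\log m\le\operatorname{ent}(\mathcal C)$. So, up to a constant, describing the geometry costs no more than describing the labels. Appendix C.2 gives the details. ∎

**Theorem 7 (Performance of $\mathcal A_{\rm uni}$).** Under Assumption A, for every $W^\star$,
$$\mathbb E[\mathrm{AER}(\mathcal A_{\rm uni})]\lesssim\kappa^2\varepsilon\,\Gamma(W^\star/\tau).$$

*Proof.* Apply Lemma 6 to $W^\star/\tau$ and use Proposition 3. ∎

### 3.2 Lower Bounds

The lower bounds hold in every model of the following kind.

**Assumption B.** The client distributions come from a family $\{\mathcal D_w:w\in\mathcal W\}$, where $\mathcal D_w$ satisfies Assumption A with optimum $w$. The set $\mathcal W$ contains the centered ball of radius $\tau\sqrt{d\vee\log m}$. For some $\gamma\ge1$ and all $w\in\mathcal W$,
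$$n\,\mathrm{KL}(\mathcal D_w\|\mathcal D_0)\le\frac{\gamma\|w\|^2}{2\tau^2}.$$

Gaussian mean estimation satisfies this with $\kappa=\gamma=1$, for all $m,n,d$. Here $\mathcal W=\mathbb R^d$, $\ell(w,z)=\frac\mu2\|w-z\|^2$ and $\mathcal D_w=\mathsf N(w,\nu^2\mu^{-2}I)$.

Logistic regression on the unit ball with standard Gaussian features $x$ is another example. Its loss increments are at most $|\langle x,w-w'\rangle|$ in absolute value, its population Hessian lies between $cI$ and $I/4$, and its divergence equals the excess risk. Hence Assumption B holds with absolute constants once $n\ge C(d\vee\log m)$.

For a fixed family, define
$$\mathcal R^*(\Theta)=\inf_{\mathcal A}\ \sup_{W^\star\in\Theta\cap\mathcal W^m}\mathbb E[\mathrm{AER}(\mathcal A)].$$
The algorithm in the infimum may depend on $\Theta$.

**Theorem 8 (Minimax lower bounds).** Let Assumption B hold.

(a) For every proximity graph $\rho$,
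$$\mathcal R^*(\Theta(\rho))\gtrsim\frac\varepsilon\gamma\,\max\Big\{d,\ \frac{d}{d+\log m}\,\Phi(\rho/\tau)\Big\}.$$

(b) For every anonymous class $\Theta$,
$$\mathcal R^*(\Theta)\gtrsim\frac\varepsilon\gamma\,\sup_{W\in\Theta}\Gamma(W/\tau).$$

*Proof.* See Appendix B. ∎

Part (a) uses the optimal $Q$ as the covariance of a prior. For part (b), a random relabeling of $W$ is not enough, because distant clients are easy to tell apart. We first fold $W$, at a scale that varies from client to client, until its squared norm is comparable to its labeling entropy. A permanent inequality then shows that the labels cannot be recovered.

### 3.3 Implications of the Main Results

Theorems 7 and 8 together give our main result.

**Theorem 9 (Universal minimaxity).** Let Assumption B hold. For every anonymous class $\Theta$,
$$\frac\varepsilon\gamma\sup_{W\in\Theta}\Gamma(W/\tau)\ \lesssim\ \mathcal R^*(\Theta)\ \le\sup_{W^\star\in\Theta\cap\mathcal W^m}\mathbb E[\mathrm{AER}(\mathcal A_{\rm uni})]\ \lesssim\ \kappa^2\varepsilon\sup_{W\in\Theta}\Gamma(W/\tau).$$

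In particular, $\Theta$ may be the smallest anonymous class containing the true configuration. So $\mathcal A_{\rm uni}$ matches an oracle that is given all the true pairwise distances as upper bounds, and lacks only the names of the clients.

In the next two corollaries, Assumption B holds and constants may depend on $\kappa$ and $\gamma$.

**Corollary 10 (Known graphs and the cost of anonymity).**

(a) If $d\ge\log m$, then $\mathcal R^*(\Theta(\rho))\asymp\varepsilon\,\Phi(\rho/\tau)$ for every $\rho$.

(b) Let $\Theta$ be any heterogeneity class and $\Theta^{\rm sym}$ the union of its relabelings. In every dimension,
$$\mathcal R^*(\Theta^{\rm sym})\asymp\mathcal R^*(\Theta)+\varepsilon\sup_{W\in\Theta}\Psi(W/\tau).$$
Consequently, the risk of $\mathcal A_{\rm uni}$ on $\Theta$ is $\lesssim\mathcal R^*(\Theta)+\dfrac{\nu^2(d\wedge\log m)}{\mu n}$.

*Proof.* Part (a) combines Theorems 4 and 8(a). For (b), by Theorem 9 and $\Theta\subseteq\Theta^{\rm sym}$, it suffices to show $\varepsilon\Phi(W/\tau)\lesssim\mathcal R^*(\Theta)+\varepsilon\Psi(W/\tau)$ for $W\in\Theta$. If $d\ge\log m$, apply Theorem 8(a) to the distances of $W$. Otherwise, $\Phi\le d+43\Psi$ by (5) in Appendix A, and Theorem 8(a) gives $\mathcal R^*(\Theta)\gtrsim\varepsilon d$. ∎

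*An example.* Let $\Theta_{k,s,R}$ be the following class. After at most $s$ clients are removed, the rest split into at most $k$ groups whose total within-group sum of squares is at most $mR^2$.

**Corollary 11 (Clusters with outliers).** For $1\le k\le m$, $0\le s<m$ and $R\ge0$,
$$\mathcal R^*(\Theta_{k,s,R})\asymp\varepsilon\,\min\Big\{md,\ \ kd+m\log k+s\Big(d+\log\frac{em}s\Big)+\frac{mR^2}{\tau^2}\Big\}.$$
The algorithm $\mathcal A_{\rm uni}$ attains this rate without knowing $k$, $s$ or $R$.

*Proof.* See Appendix D.1. ∎

The case $k=1$, $s=0$ is the rate $d/N+R^2\wedge(d/n)$ of Chen et al. (2023).

*Anonymity cannot be dropped.* If the clients form two known homogeneous groups, the minimax rate is $\varepsilon d$. The union of these classes is $\Theta_{2,0,0}$, whose rate is $\varepsilon(d+m)$. When $m\gg d$, no algorithm is therefore optimal for all of them.

### 3.4 More Implications: How Much of the Alternative Survives?

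FedAvg and local training correspond to the two extreme partitions of the clients. It is natural to ask whether some partition is always good enough. Define
$$\mathrm{Cl}(W)=\min_{\mathcal C}\Big\{d\,|\mathcal C|+\sum_{C\in\mathcal C}\sum_{i\in C}\|w_i-\bar w_C\|^2\Big\},$$
where $\mathcal C$ ranges over partitions of $[m]$ and $\bar w_C$ is the mean of cell $C$.

Suppose an oracle sees $W^\star$, but not the samples, and picks the best partition. In Gaussian mean estimation, pooling the data within its cells has expected AER exactly $\frac\varepsilon2\mathrm{Cl}(W^\star/\tau)$.

**Theorem 12 (The loss from clustering).** For all $m\ge2$ and $d\ge1$,
$$\sup_{W\in\mathbb R^{m\times d}}\frac{\mathrm{Cl}(W)}{\Gamma(W)}\asymp\log\Big(e+m\wedge\frac d{\log m}\Big).$$

*Proof.* See Appendix D.2. ∎

By Theorem 9, oracle clustering is within this factor of the minimax risk on every anonymous class, and it loses this factor on some class.

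When $d\lesssim\log m$, clustering is enough even without an oracle. Indeed, Proposition 3, Lemma 15 and (4) show that patterns without edges already have risk $\lesssim\kappa^2\varepsilon(d+\Psi)$. When $m$ and $d/\log m$ both grow, there are configurations on which $\mathcal A_{\rm uni}$ beats oracle clustering by an unbounded factor.

## 4 Discussion

For anonymous assumptions, the minimax average excess risk is the cost of sharing plus the cost of matching, and knowing which assumption holds is worth only a constant factor. The following questions remain open.

- *Computation.* The algorithm $\mathcal A_{\rm uni}$ searches exponentially many patterns. The low-degree lower bounds for clustering of Even, Giraud and Verzelen (2024) suggest that no efficient algorithm is universal in all dimensions. We do not prove this.
- *Known graphs in low dimension.* Theorem 9 holds for all $d$. For a labeled graph with $d<\log m$, however, Theorems 4 and 8(a) can differ by a factor of up to order $(\log m)/d$.
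- *Other kinds of structure.* Assumptions that clusters are far apart, or that the models have low rank, are not preserved by contraction. Our optimality claim does not extend to them.
- *Regularity.* We assume equal sample sizes and sub-Gaussian noise, and we have not optimized the dependence on $\kappa$. Individualized excess risks are not treated.

## Appendix A. Auxiliary Lemmas

When a configuration $W$ is fixed, we write $\rho_{ij}=\|w_i-w_j\|$ and $B(i,r)=\{j:\rho_{ij}\le r\}$, and we drop $W$ from $h_i,\Phi,\Psi,\Gamma$. Let $H(V)=\sum_ih_i(V)$.

**Lemma 13 (Duality).** For every proximity graph,
$$\Phi(\rho)=\inf_{c\ge0}\Big\{\sum_{i<j}c_{ij}\rho_{ij}^2+d\operatorname{tr}(I-A_c)_+\Big\},$$
where $c$ is supported on the pairs of finite length and $A_c$ is its Laplacian. In particular, some $c$ has $\sum_{i<j} c_{ij}\rho_{ij}^2\le2\Phi$, with $A_c$ having at most $4\Phi/d$ eigenvalues below $1/2$.

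*Proof.* The Lagrangian $\sum c_{ij}\rho_{ij}^2+\langle Q,I-A_c\rangle$ is affine in each argument, and $\{0\preceq Q\preceq dI\}$ is compact and convex. By the minimax theorem we may maximize over $Q$ first, which gives the formula. Since $\Phi\ge d>0$, some $c$ has objective value at most $2\Phi$. Each eigenvalue below $1/2$ contributes at least $d/2$ to this value. ∎

**Lemma 14 (Properties of $h_i$).**

(a) $|\sqrt{h_i}-\sqrt{h_j}|\le\rho_{ij}$.

(b) $0\le h_i\le\log m$ and $H(W)\le2\|W\|^2$. For $t\in[0,1]$, $h_i(tW)\ge t^2h_i(W)$.

(c) Let $a_{ij}=1-e^{-\rho_{ij}^2}$ and $a_i=\frac1m\sum_ja_{ij}=1-e^{-h_i}$. Then $a_{ij}\le2a_i+2a_j$.

*Proof.* The Gibbs variational formula gives
$$h_i=\min_q\Big\{\sum_jq_j\|w_i-w_j\|^2+\mathrm{KL}(q\,\|\,\text{uniform})\Big\}.$$
For fixed $q$, the function $x\mapsto(\sum_jq_j\|x-w_j\|^2+\mathrm{KL}(q\,\|\,\text{uniform}))^{1/2}$ is 1-Lipschitz. So is the minimum over $q$, which proves (a).

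In (b), the term $j=i$ gives $h_i\le\log m$. Jensen's inequality gives $h_i\le\frac1m\sum_j\rho_{ij}^2$ and $\frac1m\sum_je^{-t^2\rho_{ij}^2}\le e^{-t^2h_i}$, which imply the other claims.

For (c), note that $\rho_{ij}^2\le2\rho_{il}^2+2\rho_{lj}^2$ and that $1-e^{-x}$ is increasing and subadditive. Hence $a_{ij}\le2a_{il}+2a_{lj}$. Average over $l$. ∎

*Greedy partitions.* Given radii $R_i\ge0$, scan a set of clients in nondecreasing order of $R_i$. If client $i$ is within $R_i$ of an existing center, it joins the earliest such center. Otherwise it becomes a center. Writing $c(i)$ for its center, we have
$$\rho_{i,c(i)}\le R_i,\qquad R_{c(i)}\le R_i,\qquad\rho_{cc'}>R_c\vee R_{c'}\ \text{ for distinct centers }c,c'. \tag{2}$$

**Lemma 15 (Quantization).** There are a set $O$ of size $s$ and a partition $\mathcal C$ of $[m]\setminus O$, with one center in each cell, such that
$$s\Big(d+\log\frac{em}s\Big)\le\Psi,\qquad\sum_{i\notin O}\rho_{i,c(i)}^2\le25\Psi,\qquad\operatorname{ent}(\mathcal C)\le17\Psi.$$

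*Proof.* Let $O$ attain the minimum in $\Psi$. We may take it to consist of clients with the largest $h_i$, and we may assume $O\ne[m]$. Put $r_i=\sqrt{h_i}$ and $H'=\sum_{i\notin O}h_i$. Take the greedy partition of $[m]\setminus O$ with radii $5r_i$. The first two bounds are immediate.

Label the first center $1$. It minimizes $h_i$ over all clients. Let $S=\{j:h_j>1/8\}$, so that $|S|\le s+8H'$. For $j\notin S$, Lemma 14(c) gives $a_{1j}\le4h_j\le1/2$. Hence $\rho_{1j}^2\le2a_{1j}\le8h_j$, and $\rho_{1j}\le3r_j$. It follows that every cell other than the first is contained in $S$.

For centers $c\ne1$, the balls $B_c=B(c,2r_c)$ are disjoint by (2). They also lie in $S$. Indeed, a point $j\in B_c\setminus S$ would give $\rho_{1c}\le3r_j+2r_c\le5r_c$, contradicting (2). Put $p_c=|B_c|/m$. From $e^{-h_c}\le p_c+(1-p_c)e^{-4h_c}$ we get
$$p_c\ge e^{-h_c}\,\frac{1-e^{-3h_c}}{1-e^{-4h_c}}\ge\tfrac34e^{-h_c}.$$

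Define a probability vector on the centers by $q_c=p_c/2$ for $c\ne1$, with the remaining mass on center $1$. Then $q_1\ge1-|S|/(2m)$, so $m\log(1/q_1)\le|S|$. If $c(i)\ne1$, then $i\in S$ and $\log(1/q_{c(i)})\le h_i+1$. Since entropy is at most cross-entropy,
$$\operatorname{ent}(\mathcal C)\le(m-s)\log\frac m{m-s}+\sum_{i\notin O}\log\frac1{q_{c(i)}}\le s+2|S|+H'\le3s+17H'\le17\Psi.\qquad∎$$

We record three consequences. In any partition into $K\ge1$ cells, all cells but one have $m_c\le m/2$. For these cells, $(m/m_c)^{m_c}\ge(m/m_c)2^{m_c-1}\ge m$. Therefore
$$(K-1)\log m\le\operatorname{ent}(\mathcal C). \tag{3}$$

Add the elements of $O$ as singletons to the partition of Lemma 15, and let $\Pi$ be the matrix that averages within cells. By (3),
$$\|W-\Pi W\|^2\le25\Psi,\qquad d\operatorname{rank}\Pi\le d+\Big(1+\frac{17d}{\log m}\Big)\Psi. \tag{4}$$

Finally, let $\Pi'$ be the averaging matrix of any partition, and let $Q$ be feasible for $\Phi$. Then $\operatorname{tr}(\Pi'Q)\le d\operatorname{rank}\Pi'$. Since $I-\Pi'$ is a Laplacian, $\operatorname{tr}((I-\Pi')Q)\le\|W-\Pi'W\|^2$. Hence
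$$\Phi\le\mathrm{Cl}(W)\le d+\Big(26+\frac{17d}{\log m}\Big)\Psi. \tag{5}$$

## Appendix B. Proof of Theorem 8: Lower Bounds

Rescale the parameter so that $\tau=1$. Call a configuration *admissible* if its rows have squared norm at most $d\vee\log m$. Let $\mathcal E(\Theta)$ be the minimax value of $\mathbb E\|\widehat W-W\|^2$ over admissible $W\in\Theta$. By Assumptions A and B, $\mathcal R^*(\Theta)\ge\frac\varepsilon2\mathcal E(\Theta)$.

**Lemma 16 (Fano's method).** Let $\Theta$ be a heterogeneity class and $X$ a random admissible element of it. Suppose that $0<H\le2J$ and
$$\mathbb E\|X\|^2\le J,\qquad\sup_Y\mathbb P(\|X-Y\|^2\le H/8)\le2e^{-H/4}.$$
Then $\mathcal E(\Theta)\gtrsim H^2/(\gamma J)$.

*Proof.* The class contains the zero matrix and the matrix whose rows all equal $e_1/\sqrt{\gamma m}$. Their squared distance is $1/\gamma$, and the divergence between their data laws is at most $1/2$. Le Cam's two-point bound gives $\mathcal E(\Theta)\gtrsim1/\gamma$. This settles the case $H<32$, since then $H^2/J\le64$.

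Now let $H\ge32$ and $t^2=H/(8\gamma J)\le1$. The matrix $tX$ is admissible and lies in $\Theta$. Let $\mathbb P_1$ be the joint law of $X$ and data drawn with parameter $tX$. Let $\mathbb P_0$ be the joint law when the data are drawn with parameter $0$. Then $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\gamma t^2J/2=H/16$.

For any estimator, the event $\mathsf E=\{\|\widehat W-tX\|^2\le t^2H/8\}$ has $\mathbb P_0(\mathsf E)\le2e^{-H/4}$. By the data processing inequality,
$$\mathbb P_1(\mathsf E)\le\frac{H/16+\log2}{H/4-\log2}\le\frac12.$$
The Bayes risk is therefore at least $t^2H/16$. ∎

### B.1 The Sharing Term

Let $Q\neq0$ be feasible for $\Phi(\rho)$ and let $D\ge2d$. Let $X$ have $d$ independent $\mathsf N(0,Q/D)$ columns, and put $H=\mathbb E\|X\|^2=d\operatorname{tr}Q/D$. Since $2Q/D\preceq I$, every $Y$ satisfies
$$\mathbb Ee^{-\|X-Y\|^2}\le\det(I+2Q/D)^{-d/2}\le e^{-H/2}.$$
Hence $\mathbb P(\|X-Y\|^2\le H/8)\le e^{-H/4}$.

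Let $\mathsf G$ be the event that $\|x_i\|^2\le Q_{ii}$ and $\|x_i-x_j\|^2\le Q_{ii}+Q_{jj}-2Q_{ij}$ for all $i,j$. On $\mathsf G$, the matrix $X$ is admissible and lies in $\Theta(\rho)$. If $\mathbb P(\mathsf G)\ge1/2$, then Lemma 16 applies to the conditional law with $J=2H$, and gives $\mathcal E(\Theta(\rho))\gtrsim H/\gamma$.

Each constraint in $\mathsf G$ fails with probability at most $\mathbb P(\chi_d^2>D)$. We make two choices.

1. Take $Q=\frac dm\mathbf 1\mathbf 1^\top$ and $D=2d$. All rows coincide, so $\mathbb P(\mathsf G)=\mathbb P(\chi_d^2\le2d)\ge1/2$. Here $H=d/2$.
2. Take the optimal $Q$ and $D=2d+12\log m$. There are at most $m^2$ constraints, and $\mathbb P(\chi^2_d>D)\le2^{d/2}e^{-D/4}\le m^{-3}$. Here $H=d\Phi/D$.

This proves Theorem 8(a).

### B.2 The Matching Term

**Lemma 17 (Random relabeling).** If $\Theta$ is anonymous and $V\in\Theta$ is admissible with $H(V)>0$, then $\mathcal E(\Theta)\gtrsim H(V)^2/(\gamma\|V\|^2)$.

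*Proof.* Theorem 1.1 of Carlen, Lieb and Loss (2006) states that an $m\times m$ matrix with columns $f_i$ has permanent at most $m!\,m^{-m/2}\prod_i\|f_i\|$ in absolute value. Let $X$ be a uniformly random row permutation of $V$, and put $H=H(V)$. Applying the theorem to the matrix $(e^{-\|v_i-v_j\|^2/2})_{ij}$ gives
$$\mathbb Ee^{-\|X-V\|^2/2}\le\prod_i\Big(\frac1m\sum_je^{-\|v_i-v_j\|^2}\Big)^{1/2}=e^{-H/2}.$$
Thus $\mathbb P(\|X-V\|^2\le H/2)\le e^{-H/4}$. By symmetry, the same holds with any row permutation $V'$ in place of $V$. A ball of squared radius $H/8$ that contains such a $V'$ lies in the ball of squared radius $H/2$ around $V'$. Apply Lemma 16 with $J=\|V\|^2$, using Lemma 14(b). ∎

**Lemma 18 (Folding).** If $\Psi(W)>0$, then $W$ has an admissible contraction $V\ne0$ with $H(V)^2/\|V\|^2\gtrsim\Psi(W)$.

*Proof.* **Step 1: a radial map.** Order the clients so that $h_1\ge\dots\ge h_m$, and let $b_j=d+\log(em/j)$. Let $s$ be the largest index with $h_s\ge b_s$, and put $T_i^2=h_i\wedge b_s$. If there is no such index, put $s=0$ and $T_i^2=h_i$. In both cases $T_j^2\le b_j$ for all $j$. Therefore
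$$|\{j:T_j^2\ge u\}|\le me^{d+1-u}\quad\text{for all }u,\qquad\sum_iT_i^2=s\Big(d+\log\frac{em}s\Big)+\sum_{j>s}h_j\ge\Psi.$$

By Lemma 14, the rows $v_i=T_ie_1$ form an admissible contraction of $W$. Splitting according to whether $T_j<T_i/2$ gives
$$\frac1m\sum_je^{-(T_i-T_j)^2}\le e^{-T_i^2/4}(1+e^{d+1}).$$
So $h_i(V)\ge T_i^2/4-3d$, which is at least $T_i^2/8$ when $T_i^2\ge24d$. If such clients carry at least half of $\sum_iT_i^2$, then $H(V)\ge\|V\|^2/16$ and we are done. Otherwise
$$J:=\sum_i(h_i\wedge d)\ge\Psi/48,$$
and we use a different map.

**Step 2: a multiscale Fourier map.** Put $t_i=\sqrt{h_i\wedge d}$, so that $|t_i-t_j|\le\rho_{ij}$. For $k\in\mathbb Z$, let $\varphi_k$ vanish outside $(2^{k-1},2^{k+1})$, equal $2^k$ at $2^k$, and be linear on $[2^{k-1},2^k]$ and on $[2^k,2^{k+1}]$. At each $t>0$, at most two of these functions are nonzero, and
$$\sum_k\varphi_k(t)=t,\qquad\sum_k2^{-k}\varphi_k(t)=1.$$
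With independent uniform phases $\theta_k\in[0,2\pi)$, define
$$f(t,y)=\sum_k\varphi_k(t)\sin(2^{-k}y+\theta_k).$$
Then $|f(t,y)|\le t$ and $|f(t,y)-f(t',y')|\le3|t-t'|+|y-y'|$. Averaging over the phases gives
$$\mathbb E_\theta\{f(t,y)-f(t',y')\}^2=\frac12\sum_k\big|\varphi_k(t)e^{\mathrm i(y-y')/2^k}-\varphi_k(t')\big|^2\ge\frac12\sum_k\varphi_k(t)^2\sin^2\frac{y-y'}{2^k}.$$
If $t>0$, some $k$ has $\varphi_k(t)\ge t/2$, and this $k$ satisfies $2^k<2t$. So if $y-y'\sim\mathsf N(0,\rho^2)$, independently of the phases, then
$$\mathbb E\{f(t,y)-f(t',y')\}^2\ge\frac{t^2}{16}\big(1-e^{-\rho^2/(2t^2)}\big)\ge\frac{\rho^2\wedge t^2}{64}. \tag{6}$$
By symmetry, (6) also holds with $t'$ in place of $t$ on the right.

Let $f_1,\dots,f_d$ be independent copies of $f$. Let $G$ be an independent $d\times d$ standard Gaussian matrix with rows $g_l$. Define $V$ by
$$v_{il}=d^{-1/2}f_l\big(t_i,\langle g_l,w_i\rangle\big).$$
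Then
$$\|v_i\|\le t_i,\qquad\|v_i-v_j\|\le\Lambda\rho_{ij},\qquad\text{where }\Lambda=3+\|G\|_{\rm op}/\sqrt d.$$

**Step 3: the map retains entropy.** Let $u_{ij}=\rho_{ij}^2\wedge(t_i^2\vee t_j^2)$ and $c_0=1/320$. The variables $(v_{il}-v_{jl})^2$, for $l\le d$, are independent and lie in $[0,4]$. On this interval $e^{-x}\le1-x/5$. Hence (6) gives $\mathbb Ee^{-\|v_i-v_j\|^2}\le e^{-c_0u_{ij}}$. By Jensen's inequality,
$$\mathbb Eh_i(V)\ge-\log\Big(\frac1m\sum_je^{-c_0u_{ij}}\Big).$$

We bound the right side in two ways. First, $e^{-c_0u_{ij}}\le e^{-c_0\rho_{ij}^2}+e^{-c_0t_i^2}$, so Lemma 14(b) gives
$$\mathbb Eh_i(V)\ge c_0t_i^2-\log2.$$
Second, $a_{ij}\le\rho_{ij}^2$ and $a_i\le h_i\wedge1\le t_i^2$, so Lemma 14(c) gives $u_{ij}\ge a_{ij}/4$. Therefore $e^{-c_0u_{ij}}\le1-c_0a_{ij}/8$, and
$$\mathbb Eh_i(V)\ge c_0a_i/8\ge c_0(t_i^2\wedge1)/16.$$
Use the first bound when $t_i^2\ge2/c_0$ and the second otherwise. This yields $\mathbb EH(V)\ge c_1J$ with $c_1=c_0^2/32$.

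**Step 4: choice of a realization.** We always have $H(V)\le2\|V\|^2\le2J$. Hence $\mathbb P(H(V)\ge c_1J/2)\ge c_1/4$. The standard bound $\mathbb E\|G\|_{\rm op}\le2\sqrt d$ (Vershynin, 2010, Theorem 5.32) gives $\mathbb P(\Lambda>40/c_1)\le c_1/8$. So some realization has both $H(V)\ge c_1J/2$ and $\Lambda\le40/c_1$.

For this realization, $V'=(c_1/40)V$ is an admissible contraction of $W$. It has $\|V'\|^2\le J$, and $H(V')\gtrsim J$ by Lemma 14(b). ∎

*Proof of Theorem 8(b).* Fix $W\in\Theta$. Lemmas 17 and 18 give $\mathcal E(\Theta)\gtrsim\Psi(W)/\gamma$. Section B.1 gives $\mathcal E(\Theta)\gtrsim d/\gamma$, and also $\mathcal E(\Theta)\gtrsim\Phi(W)/\gamma$ when $d\ge\log m$. When $d<\log m$, inequality (5) gives $\Phi(W)\le d+43\Psi(W)$. In both cases $\mathcal E(\Theta)\gtrsim\Gamma(W)/\gamma$. ∎

## Appendix C. Proofs of Upper Bounds

### C.1 Proof of Proposition 3

Fix $w\in\mathcal W$. Under either part of Assumption A,
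$$L_i(w)-L_i(w_i^\star)\ge\tfrac\mu2\|w-w_i^\star\|^2+\xi,$$
where $\xi$ is centered and sub-Gaussian with variance proxy $\nu^2\|w-w_i^\star\|^2/n$. Therefore
$$\mathbb E\exp\Big\{-\frac{L_i(w)-L_i(w_i^\star)}{2\mu\tau^2}\Big\}\le\exp\Big\{-\frac{\|w-w_i^\star\|^2}{8\tau^2}\Big\}.$$

Define
$$\mathcal L(V)=\frac1{2\mu\tau^2}\sum_i\Big\{L_i(\mathcal Pv_i)-L_i(w_i^\star)+\frac\mu4\|v_i-\mathcal Pv_i\|^2\Big\}.$$
Since $\mathcal W$ is convex,
$$\tfrac12\|v-w_i^\star\|^2\le\|\mathcal Pv-w_i^\star\|^2+\|v-\mathcal Pv\|^2\le\|v-w_i^\star\|^2.$$
Using the independence of the clients and the upper bound on $F_i$, we obtain for every fixed $V$
$$\mathbb Ee^{-\mathcal L(V)}\le e^{-\|V-W^\star\|^2/(16\tau^2)},\qquad\mathbb E\mathcal L(V)\le\frac{\kappa\|V-W^\star\|^2}{4\tau^2}.$$

Let $\mathrm{pen}(\omega)=3d\dim U_\omega+\Delta_\omega$ and
$$\mathcal Z=\sum_\omega\sum_{V\in\mathcal N(U_\omega)}\exp\Big\{\frac{\|V-W^\star\|^2}{32\tau^2}-\mathcal L(V)-\mathrm{pen}(\omega)\Big\}.$$
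For every real $x$, we have $\sum_{z\in\mathbb Z}e^{-(z-x)^2/32}\le1+\sqrt{32\pi}\le e^3$. Applying this in each of the $d\dim U_\omega$ lattice coordinates gives $\mathbb E\mathcal Z\le\sum_\omega e^{-\Delta_\omega}\le4$.

In particular, $\mathcal Z$ is almost surely finite. Each sublevel set of the objective in (1) is then finite, so a minimizer $(\widehat\omega,\widehat V)$ exists. For any fixed $\omega$ and $V\in\mathcal N(U_\omega)$,
$$\frac{\|\widehat V-W^\star\|^2}{32\tau^2}\le\mathcal L(\widehat V)+\mathrm{pen}(\widehat\omega)+\log\mathcal Z\le\mathcal L(V)+\mathrm{pen}(\omega)+\log\mathcal Z.$$
Take $V$ to be a lattice point nearest to $P_\omega W^\star$. Then
$$\|V-W^\star\|^2\le\|W^\star-P_\omega W^\star\|^2+\tfrac14\tau^2d\dim U_\omega.$$
Take expectations, and use $\mathbb E\log\mathcal Z\le\log4$ and $\mathrm{AER}\le\frac\beta{2m}\|\widehat V-W^\star\|^2$. ∎

### C.2 Proof of Lemma 6

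*Counting.* Fix $O\neq[m]$ and a partition with $K$ cells. A graph is specified by $4(K-1)$ slots. Each slot is empty or holds a pair of cells and a weight, so it has at most $54m^4\le m^{10}$ values. By (3), there are at most $e^{40\operatorname{ent}(\mathcal C)}$ graphs.

For given $K$, there are at most $m^{K-1}$ vectors of cell sizes. By the entropy bound on multinomial coefficients, each vector corresponds to at most $e^{\operatorname{ent}(\mathcal C)}$ partitions. Using (3) again,
$$\sum_{\mathcal C}e^{-3\operatorname{ent}(\mathcal C)}\le\sum_{K\ge1}m^{K-1}m^{-2(K-1)}\le2.$$
For $O=[m]$ there is only one pattern. Finally, $\binom ms\le(em/s)^s$ gives
$$\sum_Oe^{-2|O|\log(em/|O|)}\le\sum_{s\ge0}e^{-s}\le2.$$
Thus $\sum_\omega e^{-\Delta_\omega}\le4$.

*Transferring the Laplacian to the cells.* Take $O$ and $\mathcal C$ from Lemma 15. Then $\Delta_\omega\lesssim\Psi$ whichever graph we choose. If $O=[m]$, then $U_\omega=\mathbb R^m$ and $md\le\Psi$, so we are done.

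Otherwise, take $A$ from Lemma 13. It satisfies $\operatorname{tr}(W^\top AW)\le2\Phi$ and has $k\le4\Phi/d$ eigenvalues below $1/2$. Identify each cell with its center, and define for $x\in\mathbb R^K$
$$q(x)=\min_{y\in\mathbb R^m}\Big\{y^\top Ay+\sum_{i\notin O}(y_i-x_{c(i)})^2\Big\}.$$
Minimizing a Laplacian form over one variable leaves a Laplacian form, because
$$\min_y\sum_jc_j(y-z_j)^2=\frac{\sum_{j<l}c_jc_l(z_j-z_l)^2}{\sum_jc_j}.$$
The minimizer is linear in $z$; if all $c_j$ vanish, we take it to be $0$. Eliminating the $y_i$ one at a time shows that $q(x)=x^\top\widetilde Ax$ for a Laplacian $\widetilde A$ on the cells. It also gives a minimizer $y(x)$ that is linear in $x$.

The matrix $\widetilde A$ has three properties.

1. Taking $y=0$ shows that $\widetilde A\preceq M$.
2. Let $X\in\mathbb R^{K\times d}$ have the centers $w_c$ as its rows. Taking $y$ to be the corresponding column of $W$ shows that $\operatorname{tr}(X^\top\widetilde AX)\le2\Phi+25\Psi$.
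3. On a subspace of codimension at most $k$, the vector $y=y(x)$ is orthogonal to the $k$ low eigenvectors of $A$. On this subspace,
$$q(x)\ge\sum_{i\notin O}\Big\{\tfrac12y_i^2+(y_i-x_{c(i)})^2\Big\}\ge\tfrac13x^\top Mx.$$

*Sparsifying and rounding.* Theorem 1.1 of Batson, Spielman and Srivastava (2012), with their degree parameter equal to 4, states the following. For every Laplacian $\widetilde A$ on $K$ vertices, there is a Laplacian $A'$ with at most $4(K-1)$ edges such that $\widetilde A\preceq A'\preceq9\widetilde A$.

By property 1, the weights of $A'$ are at most $9m$. Round them down to multiples of $1/(6m)$ to obtain $A_\omega$. The difference $A'-A_\omega$ is a Laplacian with weights at most $1/(6m)$. Hence $0\preceq A'-A_\omega\preceq\frac K{6m}I\preceq\frac16M$, and
$$\widetilde A-\tfrac16M\preceq A_\omega\preceq9\widetilde A.$$
By property 3 and the Courant–Fischer theorem, $\dim E_\omega\le k$. Thus $d\dim U_\omega\le d(s+k)\le\Psi+4\Phi$.

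Let $X'$ be the $M$-orthogonal projection of the columns of $X$ onto $E_\omega$. By property 2,
$$\sum_cm_c\|w_c-x_c'\|^2\le6\operatorname{tr}(X^\top A_\omega X)\le54(2\Phi+25\Psi).$$
Consider the matrix with rows $w_i$ for $i\in O$ and $x'_{c(i)}$ for $i\notin O$. Its columns lie in $U_\omega$. Therefore
$$\|W-P_\omega W\|^2\le50\Psi+108(2\Phi+25\Psi).\qquad∎$$

## Appendix D. Proofs of the Implications

### D.1 Proof of Corollary 11

Take $\tau=1$. By Theorem 9, it suffices to compute $\sup\Gamma$ over the class.

For the upper bound, $\Gamma\le3md$ always holds, and (5) gives $\Phi\le(k+s)d+mR^2$. If client $i$ lies in a group $C$, Jensen's inequality gives
$$h_i\le\log\frac m{|C|}+\frac1{|C|}\sum_{j\in C}\rho_{ij}^2.$$
These bounds sum to at most $m\log k+s+2mR^2$. Taking $O$ to be the removed clients gives the required bound on $\Psi$.

For the lower bound, we treat the terms separately.

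- Place $k$ groups of nearly equal size at $k$ distant points. Then $d$ times the averaging matrix is feasible, so $\Phi\ge kd$. Also $h_i\gtrsim\log k$ for all $i$, so $\Psi\gtrsim m(d\wedge\log k)$.
- Place $s$ clients at distant points and all others at the origin. Then $\Phi\ge sd$, and each isolated client has $h_i\ge\frac12\log m$. Any set $O$ has size at least $s/2$ or misses at least $s/2$ isolated clients. So $\Psi\gtrsim s\log(em/s)$.
- The class contains the ball $\|W\|^2\le mR^2$. In the Gaussian model, the minimax squared error over this ball has the classical order $md\wedge mR^2$. By Theorem 7, $\sup\Gamma$ is at least of this order. ∎

### D.2 Proof of Theorem 12

Put $x=m\wedge(d/\log m)$ and $t=\log(e+x)$.

*Upper bound.* Take $A$ from Lemma 13 and $\Pi$ from (4). Both $\Pi$ and $e^{-tA}$ are symmetric stochastic matrices. Let $P=\Pi e^{-tA}$. Using $\rho_{ij}^2\le2\rho_{il}^2+2\rho_{lj}^2$ and $I-e^{-tA}\preceq tA$, we get
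$$\sum_{i,j}P_{ij}\rho_{ij}^2\le4\|W-\Pi W\|^2+4\operatorname{tr}\big(W^\top(I-e^{-tA})W\big)\le100\Psi+8t\Phi.$$
By (4) and $\operatorname{rank}\Pi\le m$,
$$d\|P\|^2=d\operatorname{tr}(\Pi e^{-2tA})\le4\Phi+e^{-t}d\operatorname{rank}\Pi\le4\Phi+d+17\Psi.$$

Define $u_i^2=2\sum_jP_{ij}\rho_{ij}^2+4d\sum_jP_{ij}^2$. Then $\sum_iu_i^2\lesssim t\,\Gamma$. By Markov's inequality, row $i$ of $P$ gives mass at least $1/2$ to $B(i,u_i)$. The Cauchy–Schwarz inequality then gives $u_i^2|B(i,u_i)|\ge d$.

Take the greedy partition of $[m]$ with radii $2u_i$. Its within-cell sum of squares is at most $4\sum_iu_i^2$. By (2), the balls $B(c,u_c)$ around the centers are disjoint.

Every $j\in B(c,u_c)$ has $u_j\ge u_c/2$. Otherwise $c(j)\ne c$ and $\rho_{c,c(j)}\le u_c+2u_j<2u_c$, contradicting (2). Hence
$$d\cdot\#\{\text{centers}\}\le\sum_cu_c^2|B(c,u_c)|\le4\sum_ju_j^2.$$
We conclude that $\mathrm{Cl}(W)\le8\sum_iu_i^2\lesssim t\,\Gamma(W)$.

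*Lower bound.* At $W=0$ the ratio equals $1$, so we may assume that $x$ exceeds a large constant. Let $r=\lfloor\log_2x\rfloor\le d$, $b=2^r$ and $\delta^2=db^{-2/5}$. Place clients on the vertices of $\lfloor m/b\rfloor$ translates of the cube $\{0,\delta\}^r$. Put any remaining clients at one further point. Keep these groups so far apart that an optimal partition never mixes them. This is possible because $\mathrm{Cl}\le md$.

In Lemma 13, give weight $4/r$ to each cube edge and weight $1$ to each pair of remaining clients. Each cube contributes $2b\delta^2=2db^{3/5}$ to $\sum c_{ij}\rho_{ij}^2$. Its Laplacian has eigenvalues $8j/r$ with multiplicities $\binom rj$. By Hoeffding's inequality, at most $be^{-9r/32}\le b^{3/5}$ of them are below $1$. Thus $\Phi\le3mdb^{-2/5}+d$. Since $\Psi\le m\log m\le md/b$,
$$\Gamma(W)\le5\,mdb^{-2/5}.$$

Now consider any partition of one cube. If it has more than $b^{7/10}$ cells, its cost is at least $db^{7/10}\gtrsim r\,db^{3/5}$. Otherwise, at most $b^{9/10}\le b/2$ vertices lie in cells of size below $b^{1/5}$.

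In a cell of size at least $b^{1/5}$, let $p_l$ be the fraction of vertices whose $l$-th coordinate takes the larger value. The binary entropy, in bits, is at most $2\sqrt{p(1-p)}$. By subadditivity of entropy,
$$\frac r5\le\sum_{l=1}^r2\sqrt{p_l(1-p_l)}\le2\Big(r\sum_lp_l(1-p_l)\Big)^{1/2}.$$
The mean squared distance to the cell mean is therefore $\delta^2\sum_lp_l(1-p_l)\ge r\delta^2/100$. So in this case the cube costs at least $r\,db^{3/5}/200$.

Summing over the cubes gives $\mathrm{Cl}(W)\gtrsim r\,mdb^{-2/5}\gtrsim t\,\Gamma(W)$. ∎
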